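# Gap-Free CCA Has No Linear Rate: A Tight Limit on the Two-time-scale Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gen-Oja finds a principal generalized eigenvector by replacing the inner least-squares loop of the power method with one warm-started step. Its guarantee requires an eigengap. We determine how much of the inner loop can be saved without one. For every condition number $\kappa\ge2$, any randomized algorithm needs $\Omega(\sqrt\kappa\log^2(1/\epsilon)/\log\log(1/\epsilon))$ matrix-vector products to reach a small gap-free error $\epsilon$. This holds in dimension polynomial in $\kappa$ and $\log(1/\epsilon)$. Linear convergence, which is available for gap-free PCA and for CCA with a gap, is therefore impossible for gap-free CCA. A variant of Gen-Oja with an extrapolated warm start attains the bound. On noisy streams it needs only an additional $\tilde O(1/\epsilon)$ term, proportional to the variance.

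## 1 Introduction

Canonical Correlation Analysis (CCA) looks for maximally correlated projections of two random vectors. It is an instance of the generalized eigenvector problem $Au=\lambda Bu$, with

$$A=\begin{pmatrix}0&\Sigma_{xy}\\ \Sigma_{yx}&0\end{pmatrix},\qquad B=\begin{pmatrix}\Sigma_{xx}&0\\0&\Sigma_{yy}\end{pmatrix}.\tag{1}$$

Principal Component Analysis (PCA) is the generalized eigenvector problem with $B=I$. For general $B$, each step of the power method requires solving a linear system. Taking $\log(1/\epsilon)$ steps and solving each system to accuracy $\epsilon$ costs order $\log^2(1/\epsilon)$ matrix-vector products.

Warm starts avoid this cost when the top eigenvalue is isolated. Ge et al. [8] used them to obtain linear convergence offline. Bhatia, Pacchiano, Flammarion, Bartlett and Jordan [3] went further and removed the inner loop. Given unbiased samples $(A_t,B_t)$, their algorithm Gen-Oja iterates

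$$w_t=w_{t-1}-\alpha_t(B_tw_{t-1}-A_tv_{t-1}),\qquad v_t\propto v_{t-1}+\beta_tw_t .\tag{2}$$

Their error bound after $n$ samples has two terms. The statistical term is $\tilde O(1/n)$, and its order cannot be improved. The other term measures how fast the initialization is forgotten, and it decays polynomially. They leave the gap-free setting open.

For PCA, the best one could hope for is true. Without any gap, Oja's algorithm has a statistical term proportional to the variance and an optimization term that decays geometrically [10]. So we ask:

> *Without an eigengap, can Gen-Oja, or any other algorithm, avoid the cost of the inner loop?*

We show that a factor $\log\log(1/\epsilon)$ can be saved, and no more.

**Main Result (informal).** Let $B$ have condition number at most $\kappa$, where $\kappa\ge2$. Consider finding a vector with at most an $\epsilon$ fraction of its weight on eigenvalues that are $1/10$ or more below the largest. At high accuracy, the worst-case number of products with $A$ and $B$ is

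$$\Theta\!\left(\sqrt\kappa\;\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$

For fixed $\kappa$, the optimal error after $n$ products is thus $\exp(-\Theta(\sqrt{n\log n}))$. The lower bound allows adaptivity, randomization and unlimited memory.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle x,y\rangle_B=x^\top By$, and $\|\cdot\|_B$ for the associated norms. The matrix $M=B^{-1}A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $B$-orthonormal eigenvectors $u_1,\dots,u_d$. Its spectral projectors are $B$-orthogonal. An $m\times m$ GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/m$ above the diagonal and $2/m$ on it. The letters $c,C$ denote positive absolute constants.

## 2 Problem Statement

Let $\mathcal P(d,\kappa)$ be the set of pairs of symmetric $d\times d$ matrices with

$$\kappa^{-1}I\preceq B\preceq I,\qquad -B\preceq A\preceq B .$$

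The second condition always holds for CCA. For a tolerance $\Delta>0$ we use the standard gap-free error [1, 2, 10],

$$\operatorname{err}_\Delta(v)=\frac1{\|v\|_B^2}\sum_{i:\ \lambda_i\le\lambda_1-\Delta}\langle v,u_i\rangle_B^2,\qquad \operatorname{err}_\Delta(0)=1 .$$

If $\lambda_1-\lambda_2\ge\Delta$, this equals the error $\sin_B^2(u_1,v)$ used in [3].

An algorithm accesses the data as Gen-Oja does. In its $t$-th *query* it chooses two vectors $v,w$ and receives $A_tv$ and $B_tw$, where the pairs $(A_t,B_t)$ are i.i.d. with mean $(A,B)$. Computation between queries is unrestricted.

The stream has *noise level* $\sigma$ if $\mathbb E\|(A_t-A)q\|^2\le\sigma^2$ and $\mathbb E\|(B_t-B)q\|^2\le\sigma^2$ for every unit vector $q$. It is *noise-free* if $\sigma=0$. Noise-free streams satisfy assumptions (A1)–(A3) of [3] with $R=1$ and $\mu=1/\kappa$. They are admissible at every noise level, so a lower bound for them holds for every $\sigma$.

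## 3 Related Work

**PCA.** Chebyshev and Krylov methods solve the noise-free problem with $O(\Delta^{-1/2}\log(d/(\Delta\epsilon)))$ products and no gap assumption (see [14]). Gap-free guarantees for Oja's algorithm appear in [2] and, for general matrix samples, in [10]. The latter paper also shows that a statistical term of order $\sigma^2/(\Delta^2\epsilon)$ is necessary.

**Offline CCA and generalized eigenvector.** Ge et al. [8] identify $\log^2(1/\epsilon)$ as the cost to be avoided, and avoid it under an eigengap. Their block method handles a cluster of eigenvalues at a cost proportional to its size. Mai and Johansson [13] combine warm starts with momentum.

Allen-Zhu and Li [1] gave the first gap-free algorithm, based on shift-and-invert [7]. It solves order $\log(d/\epsilon)$ systems, each to an accuracy polynomial in $\epsilon/d$. Its cost is therefore at least quadratic in $\log(1/\epsilon)$.

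**Stochastic CCA and generalized eigenvector.** The streaming method of [19] keeps an inner solver, while Gen-Oja [3] and scaled-gradient descent [12] do without one. These guarantees all assume an eigengap.

**Lower bounds.** Matrix-vector lower bounds are known for PCA [16] and for linear systems [4, 6, 15]. For positive definite systems they give $\Omega(\sqrt\kappa\log(1/\epsilon))$, and [8] reduces such systems to generalized eigenvector problems. We know of no earlier lower bound for our problem that grows faster than $\log(1/\epsilon)$.

We borrow several ideas. Conditioning a Gaussian matrix on adaptive queries follows [4, 16], and the triangular form in Lemma 1 is an adaptive version of Trotter's tridiagonalization [18]. Our algorithm is an inexact Chebyshev iteration [9]. Its error feedback is modeled on noise shaping in sigma-delta quantization [11].

## 4 The Hard Instance and Extrapolated Gen-Oja

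**Why a gap matters.** With a gap, $v_t$ converges to an eigenvector, so the previous least-squares solution predicts the next one increasingly well. Without a gap, the output is a mixture of many eigenvectors, and successive systems remain different. Our instance forces every algorithm to solve many of them.

**The instance.** Take $\tau\approx1/\kappa$, $b=2+\tau$ and $\eta=\epsilon^{1/8}$. Let $B_1=bI-G_1$ and $B_2=bI-G_2$, where $G_1,G_2$ are independent GOE matrices. Define

$$A_0=\begin{pmatrix}\tau I&\eta U^\top\\ \eta U&0\end{pmatrix},\quad B_0=\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},\qquad A=\begin{pmatrix}A_0&\eta^2X\\ \eta^2X^\top&b\Theta\end{pmatrix},\quad B=\begin{pmatrix}B_0&0\\0&bI\end{pmatrix}.\tag{3}$$

Here $U$ is a fixed isometry, $X$ has i.i.d. standard Gaussian entries, and $\Theta$ is diagonal with $J$ distinct negative values $\theta_1,\dots,\theta_J$. Each of the three blocks has its own role.

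- The first block carries the top of the spectrum. Its eigenvalues are too closely spaced to be separated.
- The second block makes linear systems expensive.
- The third block supplies $J$ families of unwanted eigenvectors. To be nearly orthogonal to all of them, the algorithm must solve $J$ systems in $B_2$.

**The algorithm.** The matching upper bound predicts the next least-squares solution from all previous ones. Fix $\gamma\in(0,1/10]$ and an integer $J\ge1$. Put $\zeta=e^{-3\gamma}$ and $s_0=\cosh3\gamma$. Define weights $\phi_i$ by

$$h(z)=\left(\frac{1-z/\zeta}{1-\zeta z}\right)^{J}=1-\sum_{i\ge1}\phi_iz^i .$$

For $s\notin[-1,1]$, let $z(s)$ be the root of $z+1/z=2s$ in the unit disc. Let $c_t$ be the coefficient of $(s_0-s)^{J-1}$ in the Taylor expansion of $2z(s)^{t+1}$ about $s_0$.

> **Algorithm 1: Extrapolated Gen-Oja**
>
> **Input:** a vector $g$, a number of steps $T$, and a polynomial $S$ in $B$ that approximates $B^{-1}$.
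>
> **Initialize:** $v_{-1}=0$, $v_0=g$.
>
> **For** $t=0,\dots,T-1$:
>
> $\qquad\hat w_t\leftarrow\sum_{i=1}^t\phi_iw_{t-i}$
>
> $\qquad w_t\leftarrow\hat w_t-S(B\hat w_t-Av_t)$
>
> $\qquad v_{t+1}\leftarrow2w_t-v_{t-1}$
>
> **Output:** $x_T=\sum_{t<T}c_tv_t$.

With $\hat w_t=w_{t-1}$ and $S=\alpha I$, the middle line is the least-squares step in (2). The last line replaces Oja's step with the Chebyshev recurrence. Before running Algorithm 1, we estimate $\lambda_1$ roughly and shift the spectrum so that its top lies just below $1$.

## 5 Main Theorems

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$, $0<\Delta\le1/10$, $0<\epsilon\le\kappa^{-C}$ and $d\ge(\kappa\log(1/\epsilon))^C$. Suppose that a randomized algorithm makes at most $n$ noise-free queries and, on every pair in $\mathcal P(d,\kappa)$, achieves $\operatorname{err}_\Delta\le\epsilon$ with probability at least $1/2$. Then

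$$n\ge c\,\sqrt\kappa\;\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)} .$$

For the upper bounds, let $\kappa\ge1$, $0<\Delta\le1$, $0<\epsilon\le1/2$, and $K=\log(100d\kappa/(\Delta\epsilon))$.

**Theorem 2 (Upper bound).** For every $\Gamma\in[2,K]$, there is an algorithm that achieves $\operatorname{err}_\Delta\le\epsilon$ on every pair in $\mathcal P(d,\kappa)$, with probability at least $9/10$, using $O(n_0)$ noise-free queries, where

$$n_0=\sqrt\kappa\left(K\sqrt{\frac\Gamma\Delta}\,\log\frac{2\Gamma}\Delta+\frac{K^2}{\log\Gamma}\right).$$

If $\Delta\ge1/K$, the choice $\Gamma=\sqrt K$ gives $n_0=O(\sqrt\kappa\,K^2/\log K)$.

In the range of Theorem 1, the two bounds agree up to a constant factor whenever $d\le\operatorname{poly}(1/\epsilon)$ and $\Delta\ge1/\log(1/\epsilon)$.

**Theorem 3 (Noisy streams).** At noise level $\sigma$, the guarantee of Theorem 2 can be achieved with

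$$O(n_0)+\sigma^2\left(d+\frac1\epsilon\right)\left(\frac{\kappa K}{\Delta}\right)^{O(1)}$$

samples, each used in one query.

**Comparison with Gen-Oja.** Theorem 3 keeps the $\tilde O(1/\epsilon)$ statistical term of [3], needs no eigengap, and has the smallest possible optimization term in the range above. Theorem 1 excludes every gap-free error bound of the form

$$\sigma^2F(n,d,\kappa,\Delta)+\operatorname{poly}(d)\exp(-a(\kappa,\Delta)\,n^{0.51}),$$

whatever the functions $F$ and $a>0$. No choice of step sizes, momentum, averaging or further time scales can give such a bound.

**Comparison with nested methods.** Chebyshev iteration with accurate inner solves costs $O(\sqrt{\kappa/\Delta}\,K^2)$. Already for $\Gamma=2$, Theorem 2 replaces this with $O(\sqrt{\kappa/\Delta}\,K\log(4/\Delta)+\sqrt\kappa K^2)$. The second factor of $K$ therefore does not multiply $\Delta^{-1/2}$.

**Scope.** Theorem 1 counts matrix-vector products, and does not cover algorithms that read matrix entries. It is the binding constraint when the noise is small, as with large batches or a fixed data set. At constant noise the statistical term dominates. The upper bounds assume exact arithmetic and store up to $O(n_0)$ vectors.

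## 6 Proof Sketch

Each bound rests on one lemma. Complete proofs are in the appendices.

**What $n$ queries to a GOE matrix can achieve.** The first lemma says that the span of the queries contains no accurate eigenvector. It also says that this span contains accurate solutions to only a few independent linear systems.

**Lemma 1.** Let $G$ be an $m\times m$ GOE matrix and $\mathcal U$ a fixed subspace of dimension $p\ge0$. Let $q_1,\dots,q_n$ be orthonormal, where $q_t$ is a function of $Gq_1,\dots,Gq_{t-1}$ and of randomness independent of $G$. Let $V$ be their span. If $n\ge6$ and $m\ge Cn^7(n+p)$, then with probability at least $0.99$ both statements below hold.

(a) For all $v\in V$ and all real $s$ with $|s|\le2+n^{-3}$, we have $\|(G-sI)v\|\ge\|v\|/(4n^2)$.

(b) Let $\tau>0$ and $D=(2+\tau)I-G$, and suppose $\|D\|\le10$. Let $\mathcal Y\subseteq\mathcal U$ be any subspace of dimension $J\ge1$, and let $0<\varrho\le1/2$. If $\operatorname{dist}(y,DV)\le\varrho\|y\|$ for all $y\in\mathcal Y$, then

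$$\varrho\ge\frac{e^{-n\sqrt\tau/J}}{40n^2}.$$

To see how Theorem 1 follows, write $k=\log(1/\epsilon)$, and let $x^{(0)}$ be the part of the output in the first two blocks of (3).

- The unexplored part of $X$ is still Gaussian. So a successful algorithm must have nearly queried each vector $(B_0^{-1}A_0-\theta_jI)^{-1}x^{(0)}$. Each of these vectors yields a solution of a system in $B_2$.
- By part (a), the output is not close to an eigenvector. The $J$ right-hand sides are therefore linearly independent, with condition number $k^{O(J)}$. This loss is harmless for $J\approx k/\log k$.
- By part (b), solving $J$ independent systems to accuracy $e^{-\Omega(k)}$ takes $\Omega(\sqrt\kappa Jk)$ queries.

**Cancelling the inner errors.** The generating function of the inner errors in Algorithm 1 has $h$ as a factor, so it vanishes to order $J$ at $\zeta$. The untruncated output depends only on the first $J$ Taylor coefficients of $\sum_tv_tz^t$ at $\zeta$. The errors therefore cancel exactly.

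**Lemma 2.** Suppose that $M$ has its spectrum in $[-1,1]$ and that $\|I-SB\|\le\gamma^2e^{-3\gamma J}/32$. Then

$$\big\|x_T-(s_0I-M)^{-J}g\big\|_B\le32\,\gamma^{-2J-1}e^{-\gamma T}\|g\|_B .$$

When $\gamma$ is a small negative power of $K$, only $J\approx K/\log K$ shift-and-invert steps are needed. Algorithm 1 performs them in about $K/\gamma$ iterations. Each iteration uses about $\sqrt\kappa\,\gamma J$ products, for a total of about $\sqrt\kappa KJ$.

## 7 Application to Canonical Correlation Analysis

Consider CCA problems with $\kappa^{-1}I\preceq\Sigma_{xx},\Sigma_{yy}\preceq I$ and both views of dimension $d$. The pair (1) lies in $\mathcal P(2d,\kappa)$, so Theorems 2 and 3 apply. The block structure does not make the problem easier.

**Theorem 4.** For $\Delta\le1/30$, the lower bound of Theorem 1 holds for algorithms that need only succeed on such CCA pairs.

*Proof.* Given $(A,B)\in\mathcal P(d,\kappa)$, set $\Sigma_{xx}=\Sigma_{yy}=B$ and $\Sigma_{xy}=(A+2B)/3$. This is a valid joint covariance because $0\preceq\Sigma_{xy}\preceq B$. One query to the CCA pair can be answered with two queries to $(A,B)$.

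The CCA pair has eigenvectors $(u_i,\pm u_i)$ with eigenvalues $\pm(\lambda_i+2)/3$. All the negative eigenvalues count as error, so removing their components cannot increase the error. Hence, if $(x,y)$ has $\operatorname{err}_\Delta\le\epsilon$, then $x+y$ has $\operatorname{err}_{3\Delta}\le\epsilon$ for $(A,B)$. Now apply Theorem 1. ∎

## 8 Conclusion

Removing the cost of the inner loop depends on having an eigengap. Without one, the best optimization error for CCA at fixed $\kappa\ge2$ is $\exp(-\Theta(\sqrt{n\log n}))$, compared with $\exp(-\Omega(n))$ for PCA. It remains open whether this rate can be attained with a constant number of stored vectors. The exact complexity for $\Delta$ far below $1/\log(1/\epsilon)$ is also open.

## Appendix A: Proof of Lemma 1

The standard facts (F1)–(F4) used in the appendices are stated in Appendix E.

**A triangular matrix.** Let

$$W_t=\mathcal U+\operatorname{span}(q_1,\dots,q_t,Gq_1,\dots,Gq_{t-1}).$$

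Let $\ell_t$ be the normalized component of $Gq_t$ orthogonal to $W_t$. It is almost surely well defined, by the Gaussian description below. Put $Q=[q_1,\dots,q_n]$ and $L=[\ell_1,\dots,\ell_n]$.

Since $\ell_t\perp W_t$ and $\ell_i\in W_t$ for $i<t$, the columns of $L$ are orthonormal and orthogonal to $\mathcal U$. Moreover, $L^\top GQ$ is upper triangular, and $N=L^\top Q$ is strictly upper triangular. Hence

$$R(s)=L^\top(G-sI)Q$$

is upper triangular, and **its determinant does not depend on $s$**.

**Invertibility on $[-2,2]$.** Let $P_t$ project onto the orthogonal complement of $q_1,\dots,q_{t-1}$, and put $\tilde\ell_t=P_tGq_t$. By (F1), conditionally on the past,

$$\tilde\ell_t\sim\mathcal N\big(0,(P_t+q_tq_t^\top)/m\big).$$

The space $W_t$ is determined by the past and has dimension $r\le p+2n$. The component of $\tilde\ell_t$ in $W_t$ has expected squared norm at most $2r/m$. The component orthogonal to $W_t$ is a positive multiple of $\ell_t$, and its squared norm is distributed as $\chi^2_{m-r}/m$. Using $|a-1|\le|a^2-1|$ for $a\ge0$, we get

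$$\mathbb E\|\tilde\ell_t-\ell_t\|^2=O\big((n+p)/m\big).$$

By Markov's inequality, $\tilde L=[\tilde\ell_1,\dots,\tilde\ell_n]$ satisfies $\|\tilde L-L\|\le n^{-3}$ with probability at least $0.99$. We work on this event.

We have $GQ=\tilde L+QN'$, where $N'$ is the strictly upper triangular part of $Q^\top GQ$. The matrix $\tilde L^\top Q$ equals $N'$ plus a diagonal matrix. It is within $n^{-3}$ of $N$, whose diagonal is zero. Therefore $\|N'-N\|\le2n^{-3}$, and

$$\|R(s)-(I-sN+N^2)\|\le3n^{-3}.$$

For $s=2\cos\varphi$, we can factor $I-sN+N^2=(I-e^{i\varphi}N)(I-e^{-i\varphi}N)$. Since $\|N\|\le1$ and $N^n=0$, the inverse of each factor has norm at most $n$. As $n\ge6$, it follows that

$$\|R(s)^{-1}\|\le2n^2\qquad\text{for all }s\in[-2,2].\tag{4}$$

**Part (a).** For $s\in[-2,2]$, we have $\|(G-sI)Qz\|\ge\|R(s)z\|\ge\|z\|/(2n^2)$. Moving $s$ by at most $n^{-3}\le1/(4n^2)$ gives the claim.

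**Part (b).** Choose a linear map $y\mapsto z(y)$ on $\mathcal Y$ such that $DQz(y)$ is the orthogonal projection of $y$ onto $DV$. Then $\|z(y)\|\ge\|y\|/20$, so the image of this map has dimension $J$. Because $L^\top y=0$,

$$\|R(2+\tau)z(y)\|=\|L^\top(DQz(y)-y)\|\le20\varrho\|z(y)\|.$$

Thus $R(2+\tau)$ has $J$ singular values at most $20\varrho$.

Let $\Lambda(s)$ be the matrix of all $J\times J$ minors of $R(s)^{-1}$. Its operator norm is the product of the $J$ largest singular values of $R(s)^{-1}$. So $\|\Lambda(2+\tau)\|\ge(20\varrho)^{-J}$, while (4) gives $\|\Lambda(s)\|\le(2n^2)^J$ on $[-2,2]$.

By Jacobi's identity, each entry of $\Lambda(s)$ is, up to sign, a complementary minor of $R(s)$ divided by the constant $\det R(s)$. It is therefore a polynomial in $s$ of degree at most $n$. Applying (F4) to $a^\top\Lambda(s)a'$ for real unit vectors $a,a'$ gives

$$(20\varrho)^{-J}\le\|\Lambda(2+\tau)\|\le(2n^2)^Je^{n\sqrt\tau}.$$

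Taking $J$-th roots proves (b). ∎

## Appendix B: Proof of Theorem 1

### B.1 Parameters

Set

$$k=\log\frac1\epsilon,\qquad\eta=e^{-k/8},\qquad\tau=\frac5{\kappa-1},\qquad J=\Big\lfloor\frac k{200\log k}\Big\rfloor,\qquad n=\Big\lfloor\frac{Jk}{100\sqrt\tau}\Big\rfloor .$$

Then $n=\Theta(\sqrt\kappa\,k^2/\log k)$. We show that $(n-1)/2$ queries do not suffice.

In (3), take block sizes $m_1=n^9$, $m_2=n^{17}$ and $m_3=J(n+1)$. Let $\Theta$ have the values $\theta_j=-\frac12-\frac j{2J}$ for $1\le j\le J$, each repeated $n+1$ times. The matrices $G_1,G_2,X$ are independent.

The total dimension is $(\kappa k)^{O(1)}$. For larger $d$, pad the rescaled pair described below with the block $(-I,I)$. Deleting the padded coordinates from an output cannot increase its error.

In this appendix, $a\lesssim a'$ means $a\le(\kappa k)^{O(1)}a'$, with an absolute exponent. By taking $C$ large in $\epsilon\le\kappa^{-C}$, we may assume that $k$ and $n$ are large, that $n^{-3}\le\tau/100$, and that every hidden factor is at most $\eta^{-1/100}$. We also have

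$$k^J\le\eta^{-1/25},\qquad16\tau n^2\le k^4/2.\tag{5}$$

By (F2) and Markov's inequality, with probability at least $0.97$,

$$\|G_1\|,\|G_2\|\le2+n^{-3},\qquad\lambda_{\max}(G_1)\ge2-n^{-3},\qquad\|X\|\lesssim1.\tag{6}$$

On this event the spectrum of $B$ lies in $[\tau-n^{-3},\bar b]$, where $\bar b=4+\tau+n^{-3}\le10$. The ratio of these endpoints is at most $1+5/\tau=\kappa$.

The symmetric matrix $M_1=\tau B_1^{-1}$ is positive definite, with largest eigenvalue in $[0.99,1.02]$. Setting $\eta=0$ in (3) turns $M$ into $\bar M=\operatorname{diag}(M_1,0,\Theta)$, and $\|M-\bar M\|\lesssim\eta$. By Weyl's inequality for $B^{-1/2}AB^{-1/2}$, the spectrum of $M$ lies in $[-2,2]$ and $\lambda_1\ge0.95$.

We give the algorithm the pair $(A/(2\bar b),B/\bar b)$. On the event (6) it lies in $\mathcal P(d,\kappa)$, and its eigenvalues are half those of $M$.

Normalize the output $x$ so that $\|x\|=1$. Let $P$ be the spectral projector of $M$ for $(-\infty,3/4]$. Since $\lambda_1-2\Delta\ge3/4$, success implies

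$$\|Px\|\lesssim\sqrt\epsilon=\eta^4.\tag{7}$$

### B.2 The explored subspaces

List both vectors of every query, followed by $x$. The list has at most $n$ vectors. Split each as $q=(q^{(1)},q^{(2)},q^{(3)})$ and write $q^{(0)}=(q^{(1)},q^{(2)})$. For each listed vector, reveal

$$G_1q^{(1)},\qquad G_2q^{(2)},\qquad X^\top q^{(0)},\qquad Xq^{(3)}.$$

These products determine all the answers. Let $V_i$ be the span of the parts $q^{(i)}$, for $i=0,1,2,3$. Enlarge $V_1$ and $V_2$ to dimension exactly $n$ by making dummy products at the end. Then $x^{(i)}\in V_i$ and $V_0\subseteq V_1\oplus V_2$.

Conditionally on all the other randomness, the products with $G_1$ form an adaptive sequence as in Lemma 1, after Gram–Schmidt orthogonalization. The same holds for $G_2$. So with probability at least $0.98$, Lemma 1(a) holds for $(G_1,V_1)$, and Lemma 1(b) holds for $(G_2,V_2)$ with $\mathcal U=\operatorname{range}(U)$.

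We need one more event. When the bounds on $G_1,G_2$ in (6) hold, the matrix $Z_j=A_0-\theta_jB_0$ satisfies $Z_j\succeq B_0/2-\eta I\succeq(\tau/3)I$. Define

$$y_j=Z_j^{-1}B_0x^{(0)}.$$

As $\dim V_3\le n$, we can choose, as a function of $V_3$, a unit vector $e_j\perp V_3$ with $\Theta e_j=\theta_je_j$.

Condition on $G_1$, $G_2$, the algorithm's randomness and all revealed products. By (F1), $y_j^\top Xe_j$ is Gaussian with standard deviation $\operatorname{dist}(y_j,V_0)$. Gaussian anti-concentration and a union bound show that, with probability at least $0.99$,

$$\operatorname{dist}(y_j,V_0)\le100J\,|y_j^\top Xe_j|\qquad\text{for all }j.\tag{8}$$

The events (6) and (8) and the two conclusions of Lemma 1 hold together with probability at least $0.9$. We now show deterministically that they are incompatible with (7). This proves the theorem, because the assumed guarantee allows failure on a valid instance with probability at most $1/2$.

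### B.3 Success forces $J$ linear solves

Consider the test vector $\psi_j=(-\eta^2Z_j^{-1}Xe_j,\ e_j)$. Direct multiplication gives

$$(A-\theta_jB)\psi_j=\big(0,\ -\eta^4X^\top Z_j^{-1}Xe_j\big).$$

Since $\theta_j\le-1/2$, this yields $\|(I-P)\psi_j\|_B\le\|(M-\theta_jI)\psi_j\|_B\lesssim\eta^4$. Together with (7),

$$|\langle\psi_j,x\rangle_B|\le|\langle\psi_j,Px\rangle_B|+|\langle(I-P)\psi_j,x\rangle_B|\lesssim\eta^4.$$

On the other hand, $e_j\perp x^{(3)}$, so $\langle\psi_j,x\rangle_B=-\eta^2y_j^\top Xe_j$. By (8),

$$\operatorname{dist}(y_j,V_1\oplus V_2)\lesssim\eta^2.\tag{9}$$

Let $\Pi$ be the spectral projector of $M_1$ for $[1/2,\infty)$, and put $\bar x=\Pi x^{(1)}$. Let $\bar P$ be the spectral projector of $\bar M$ for $(-\infty,1/2)$. Then

$$x-(\bar x,0,0)=\bar PPx+\bar P(I-P)x.$$

By (7) and (F3), this vector has norm $\lesssim\eta$. In particular, $\|\bar x\|\ge1/2$.

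The two block rows of $Z_jy_j=B_0x^{(0)}$ read

$$(M_1-\theta_jI)y_j^{(1)}=x^{(1)}-\eta B_1^{-1}U^\top y_j^{(2)},\qquad\eta\,Uy_j^{(1)}=B_2\big(x^{(2)}+\theta_jy_j^{(2)}\big).$$

Define a seminorm on the first block by

$$\rho(y)=\operatorname{dist}(y,V_1)+\operatorname{dist}(Uy,B_2V_2).$$

The second row and (9) give $\rho(y_j^{(1)})\lesssim\eta$. The first row gives $\|y_j^{(1)}-(M_1-\theta_jI)^{-1}\bar x\|\lesssim\eta$. Since $\rho(y)\le2\|y\|$, we conclude that

$$\rho\big((M_1-\theta_jI)^{-1}\bar x\big)\lesssim\eta\qquad\text{for all }j.$$

Let $\pi(t)=\prod_j(t-\theta_j)$. The vector $\pi(M_1)^{-1}\bar x$ has norm at least $3^{-J}/2$. Let $f_0$ be its normalization. For a real polynomial $p$ of degree less than $J$, write $\|p\|_\infty=\max_{[-1,1]}|p|$. We have

$$\frac{p(t)}{\pi(t)}=\sum_j\frac{p(\theta_j)}{\pi'(\theta_j)(t-\theta_j)},\qquad|\pi'(\theta_j)|\ge(2J)^{-(J-1)}.$$

Hence $\rho(p(M_1)f_0)\lesssim(6J)^J\eta\|p\|_\infty$. Using $6J\le k$ and (5),

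$$\rho\big(p(M_1)f_0\big)\le\eta^{1/2}\|p\|_\infty.\tag{10}$$

### B.4 The right-hand sides are independent

We claim that every real polynomial $p$ of degree less than $J$ satisfies

$$\|p(M_1)f_0\|\ge k^{-5J}\|p\|_\infty.\tag{11}$$

Let $\mathcal I\subseteq[1/2,2]$ be the convex hull of the eigenvalues of $M_1$ on the range of $\Pi$. That range contains $f_0$.

First take $\zeta_1,\dots,\zeta_r\in\mathcal I$ with $r<J$, and define $f_i=(M_1-\zeta_iI)f_{i-1}$. Fix $i$ and put $z=M_1f_{i-1}$. Then $\|z\|\ge\|f_{i-1}\|/2$, and (10) gives $\operatorname{dist}(z,V_1)\le3^J\eta^{1/2}$.

The number $s=b-\tau/\zeta_i$ lies in the convex hull of the spectrum of $G_1$, and

$$(sI-G_1)z=\Big(B_1-\frac\tau{\zeta_i}I\Big)M_1f_{i-1}=-\frac\tau{\zeta_i}f_i .$$

Apply Lemma 1(a) to the projection of $z$ onto $V_1$. As $\|sI-G_1\|\le5$, we obtain

$$2\tau\|f_i\|\ge\frac{\|f_{i-1}\|}{8n^2}-6\cdot3^J\eta^{1/2}.$$

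By (5), this gives $\|f_i\|\ge2k^{-4}\|f_{i-1}\|-\eta^{1/3}$. Since $\eta^{1/3}\le k^{-4J}$, induction yields $\|f_i\|\ge k^{-4i}$.

Now write a general $p$ as

$$p(t)=a\prod_{i=1}^r\frac{t-\omega_i}{1+|\omega_i|},\qquad\omega_i\in\mathbb C .$$

Each factor has modulus at most $1$ on $[-1,1]$, so $|a|\ge\|p\|_\infty$. Let $\zeta_i$ be the point of $\mathcal I$ nearest to $\omega_i$. For $t\in\mathcal I$,

$$\frac{|t-\omega_i|}{1+|\omega_i|}\ge\frac{|t-\zeta_i|}5 .$$

For $|\omega_i|\le4$, this holds because projection onto $\mathcal I$ is a contraction. For $|\omega_i|>4$, the left side is at least $2/5$ and the right side is at most $3/10$.

The spectral theorem now gives $\|p(M_1)f_0\|\ge|a|\,5^{-r}\|f_r\|\ge k^{-5J}\|p\|_\infty$, which is (11).

### B.5 The contradiction

By (11), the subspace $\mathcal Y=\{Up(M_1)f_0:\deg p<J\}$ of $\mathcal U$ has dimension $J$. By (5), (10) and (11), every $y\in\mathcal Y$ satisfies

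$$\operatorname{dist}(y,B_2V_2)\le\eta^{1/2-1/5}\|y\|\le\eta^{1/4}\|y\|.$$

Lemma 1(b) then gives

$$e^{-k/32}=\eta^{1/4}\ge\frac{e^{-n\sqrt\tau/J}}{40n^2}\ge\frac{e^{-k/100}}{40n^2}.$$

This is false, because $40n^2\le\eta^{-1/100}=e^{k/800}$. ∎

## Appendix C: Analysis of Extrapolated Gen-Oja

### C.1 Proof of Lemma 2

Let $E=I-SB$. It commutes with $B$, so $\|E\|_B=\|E\|$. The least-squares step reads $w_t=E\hat w_t+(I-E)Mv_t$.

Put $\phi=1-h$. The formal series $v(z)=\sum_tv_tz^t$ and $w(z)=\sum_tw_tz^t$ satisfy

$$(I-\phi E)\,w=(I-E)Mv,\qquad(1+z^2)\,v-2zw=g .$$

Since $I-E=(I-\phi E)-hE$, eliminating $w$ gives $(F+D)v=g$, where

$$F(z)=(1+z^2)I-2zM,\qquad D(z)=2z\,h(z)\,(I-\phi(z)E)^{-1}EM .$$

On the closed unit disc, $|\zeta-z|\le|1-\zeta z|$, so $|h|\le e^{3\gamma J}$. The assumption on $E$ then gives $\|\phi E\|_B\le1/2$ and $\|D\|_B\le\gamma^2/8$.

For an eigenvalue $\cos\varphi$ of $M$ and $|z|\le e^{-\gamma}$,

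$$|1+z^2-2z\cos\varphi|=|1-ze^{i\varphi}|\,|1-ze^{-i\varphi}|\ge\gamma^2/4 .$$

As $M$ is self-adjoint in the $B$-inner product, $\|F^{-1}\|_B\le4\gamma^{-2}$ on this disc. So $v(z)$ is analytic there, with $\|v(z)\|_B\le8\gamma^{-2}\|g\|_B$. Cauchy's estimate gives

$$\|v_t\|_B\le8\gamma^{-2}e^{\gamma t}\|g\|_B.\tag{12}$$

Moreover, $v-F^{-1}g=-F^{-1}Dv$ vanishes to order at least $J$ at $\zeta$.

On the disc $|s-s_0|\le\gamma^2$ we have $\operatorname{Re}s\ge\cosh2\gamma$. Hence $z(s)$ is analytic there and $|z(s)|\le e^{-2\gamma}$. Also $z(s_0)=\zeta$ and $2z(s)F(z(s))^{-1}=(sI-M)^{-1}$. It follows that

$$\sum_{t\ge0}2z(s)^{t+1}v_t=(sI-M)^{-1}g+O\big((s-s_0)^J\big),$$

and the series converges uniformly on this disc. Comparing the coefficients of $(s_0-s)^{J-1}$ gives the exact identity

$$\sum_{t\ge0}c_tv_t=(s_0I-M)^{-J}g .$$

Cauchy's estimate also gives $|c_t|\le2\gamma^{-2(J-1)}e^{-2\gamma t}$. Multiplying by (12) and summing over $t\ge T$ proves the lemma. ∎

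### C.2 Proof of Theorem 2

Put $\delta=\Delta/(100\Gamma)$ and $\gamma=\sqrt\delta$. Call a nonzero vector $g$ *good* for a pair $(A,B)$ if its spectral projection onto the eigenvalues at least $\lambda_1-\delta$ has $B$-norm at least $e^{-10K}\|g\|_B$.

By (F4), choose a polynomial $S_0=p_0(B)$ of degree $O(\sqrt\kappa\log(1/\delta))$ with $\|I-S_0B\|\le\delta$. Draw $g\sim\mathcal N(0,I)$.

The overlap $\langle g,u_1\rangle_B$ is Gaussian with variance at least $1/\kappa$. If $u_1'$ is a normalized top eigenvector of the pair $(A,S_0^{-1})$, then $\langle S_0g,u_1'\rangle_{S_0^{-1}}$ is Gaussian with variance at least $1/2$. Also $\|g\|_B\le\|g\|$ and $\|S_0g\|_{S_0^{-1}}\le\sqrt{2\kappa}\|g\|$. So with probability at least $0.97$,

$$\min\left\{\frac{|\langle g,u_1\rangle_B|}{\|g\|_B},\ \frac{|\langle S_0g,u_1'\rangle_{S_0^{-1}}|}{\|S_0g\|_{S_0^{-1}}}\right\}\ge\frac{10^{-4}}{\sqrt{d\kappa}}.\tag{13}$$

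In particular, $g$ is good for $(A,B)$ and $S_0g$ is good for $(A,S_0^{-1})$. The rest of the proof is deterministic and uses only these two properties.

**Locating the top eigenvalue.** The Rayleigh quotients of the two pairs differ by at most $\delta$. So the top eigenvalue $\lambda_1'$ of $(A,S_0^{-1})$ is within $\delta$ of $\lambda_1$.

Maximize the Rayleigh quotient of $(A,S_0^{-1})$ over the span of the vectors $S_0(AS_0)^ig$, for $0\le i\le CK/\gamma$. Both quadratic forms can be evaluated on this span without inverting $S_0$.

By (F4), some polynomial of degree at most $CK/\gamma$ is bounded by $1$ on $[-2,\lambda_1'-2\delta]$ and exceeds $e^{20K}$ on $[\lambda_1'-\delta,\infty)$. Apply it, as a function of $S_0A$, to the good vector $S_0g$. The result has relative weight at most $e^{-20K}\le\delta/4$ below $\lambda_1'-2\delta$. The maximum therefore lies in $[\lambda_1'-3\delta,\lambda_1']$.

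Adding $4\delta$ gives a number $\hat\lambda\in[\lambda_1,\lambda_1+5\delta]$. This stage uses $O(\sqrt\kappa\,K\gamma^{-1}\log(1/\gamma))$ queries.

**Amplification.** Replace $A$ by $(A+2B)/(\hat\lambda+2)$, where $1\le\hat\lambda+2\le4$. The new spectrum lies in $[0,1]$. Eigenvalues that were at least $\lambda_1-\delta$ are now at least $1-6\delta$. Those that were at most $\lambda_1-\Delta$ are now at most $1-25\Gamma\delta$.

Since $1\le s_0\le1+5\delta$, the operator $(s_0I-M)^{-J}$ multiplies the first group by at least $(11\delta)^{-J}$ and the second by at most $(25\Gamma\delta)^{-J}$.

Run Algorithm 1 with

$$J=\Big\lceil\frac{12K}{\log\Gamma}\Big\rceil,\qquad T=\Big\lceil\frac{J\log(25\Gamma)+\log(32/\gamma)}\gamma\Big\rceil=O(K/\gamma),$$

and with $S$ as in Lemma 2. The error in that lemma is then at most $(25\Gamma\delta)^{-J}\|g\|_B$. Because $g$ is good,

$$\sqrt{\operatorname{err}_\Delta(x_T)}\le\frac{2\,\Gamma^{-J}}{e^{-10K}-\Gamma^{-J}}\le4e^{-2K}\le\sqrt\epsilon,$$

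where the error refers to the original pair.

By (F4), $S$ can be taken of degree $O(\sqrt\kappa(\log(1/\gamma)+\gamma J))$. The total number of queries is

$$O\Big(\sqrt\kappa\Big(\frac K\gamma\log\frac1\gamma+KJ\Big)\Big)=O(n_0).\qquad∎$$

## Appendix D: Proof of Theorem 3

We use the stream to simulate exact products with a nearby symmetric pair $(\tilde A,\tilde B)$. Let

$$\chi=\min(\sqrt\epsilon,d^{-1/2})\,(\kappa K/\Delta)^{-C},$$

with $C$ large. Run the algorithm of Theorem 2 on $(\tilde A/4,\tilde B/2)$ with parameters $(4\kappa,\Delta/4,\epsilon/100)$. It makes $O(n_0)$ queries.

**The simulation.** Maintain an orthonormal basis $q_1,q_2,\dots$ of the vectors submitted to $\tilde A$, and answer queries by linearity. For each new basis vector $q_i$, average $A_tq_i$ over $\nu$ fresh samples to obtain $Aq_i+\xi_i$. Let $P_i$ project onto the orthogonal complement of $q_1,\dots,q_{i-1}$, and answer

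$$a_i=P_i(Aq_i+\xi_i)+\sum_{j<i}(a_j^\top q_i)\,q_j .$$

With $r_i=P_i\xi_i$, define the symmetric matrix

$$\tilde A=A+\sum_i\big(r_iq_i^\top+q_ir_i^\top-(r_i^\top q_i)\,q_iq_i^\top\big).$$

Then $P_i\tilde Aq_i=P_ia_i$. Symmetry and induction give $\tilde Aq_i=a_i$.

The summands are orthogonal in the Frobenius inner product, so $\|\tilde A-A\|_F^2\le2\sum_i\|\xi_i\|^2$. This has expectation $O(n_0\sigma^2/\nu)$. Treat $B$ in the same way.

Take $\nu=1+\lceil C'n_0\sigma^2/\chi^2\rceil$ for a large absolute constant $C'$. With probability at least $0.99$, both Frobenius errors are at most $\chi$, and then $(\tilde A/4,\tilde B/2)\in\mathcal P(d,4\kappa)$. The number of samples is $O(n_0\nu)$, as claimed.

**The starting vectors remain good.** The simulated pair depends on $g$, so this needs an argument. In this paragraph, all matrices and parameters refer to the rescaled problem. With probability at least $0.97$, (13) holds for the true pair.

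Let $P_*$ be the $B$-orthogonal projector onto $u_1$. Let $\tilde P$ be the spectral projector of the simulated pair for eigenvalues at least $\tilde\lambda_1-\delta$. Since $|\tilde\lambda_1-\lambda_1|=O(\kappa\chi)\le\delta/2$, fact (F3) gives $\|P_*(I-\tilde P)\|_B\le\kappa^{O(1)}\chi/\delta$. By the choice of $\chi$,

$$\|\tilde Pg\|_B\ge\|P_*g\|_B-\|P_*(I-\tilde P)g\|_B\ge\tfrac12\cdot10^{-4}(d\kappa)^{-1/2}\|g\|_B .$$

The $B$-norm and the $\tilde B$-norm agree within a factor of $2$. Hence $g$ is good for the simulated pair.

The polynomial $p_0$ is bounded by $2\kappa$ on $[1/\kappa,1]$. By the Markov brothers' inequality, it is $(\kappa K)^{O(1)}$-Lipschitz there. A function of symmetric matrices has the same Lipschitz constant in Frobenius norm, so

$$\|p_0(\tilde B)-p_0(B)\|_F\le(\kappa K)^{O(1)}\chi .$$

The preceding argument, now using the second overlap in (13), shows that $p_0(\tilde B)g$ is good for $(\tilde A,p_0(\tilde B)^{-1})$.

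**Returning to the true pair.** By the deterministic part of Appendix C.2, the output $x$ has $\operatorname{err}_{\Delta/2}\le\epsilon/100$ for $(\tilde A,\tilde B)$.

Let $P_-$ be the projector of $(A,B)$ for eigenvalues at most $\lambda_1-\Delta$. Let $\tilde P_-$ be the projector of $(\tilde A,\tilde B)$ for eigenvalues at most $\tilde\lambda_1-\Delta/2$. The half-lines defining $P_-$ and $I-\tilde P_-$ are at least $\Delta/4$ apart. By (F3),

$$\|P_-x\|_B\le\|\tilde P_-x\|_B+\|P_-(I-\tilde P_-)x\|_B\le\Big(0.4\sqrt\epsilon+\frac{(2\kappa)^{O(1)}\chi}\Delta\Big)\|x\|_B\le\sqrt\epsilon\,\|x\|_B.\qquad∎$$

## Appendix E: Auxiliary Properties

**(F1) Gaussian conditioning.** Suppose that a standard Gaussian vector is observed through adaptively chosen linear measurements. Given the observations, its component orthogonal to the measurements is standard Gaussian on that orthogonal complement. This follows by induction on the number of measurements.

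For a GOE matrix $G$ whose products are known on $V$, the block $P_{V^\perp}GP_{V^\perp}$ is therefore distributed as the same block of a fresh copy. The same holds for $P_{V_0^\perp}XP_{V_3^\perp}$ when $X^\top$ is known on $V_0$ and $X$ is known on $V_3$.

**(F2) The GOE edge [17].** As $m\to\infty$, the variable $m^{2/3}(\lambda_{\max}(G)-2)$ converges in distribution. The same holds for $-G$.

**(F3) Perturbation of spectral projectors [5].** Let $M=B^{-1}A$ and $M'=B'^{-1}A'$, where $A,A'$ are symmetric and $B,B'$ are positive definite with condition numbers $\kappa_B,\kappa_{B'}$. Let $P$ and $P'$ be spectral projectors of $M$ and $M'$ for two half-lines at distance $\delta>0$. Then

$$\|PP'\|\le\sqrt{\kappa_B\kappa_{B'}}\;\|M-M'\|/\delta .$$

This is the Davis–Kahan bound for the Sylvester equation $M(PP')-(PP')M'=P(M-M')P'$. Multiplying by $B^{1/2}$ on the left and $B'^{-1/2}$ on the right makes its coefficients symmetric.

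**(F4) Chebyshev polynomials.** We use three standard properties.

- A real polynomial of degree at most $n$ that is bounded by $1$ on $[-2,2]$ has modulus at most $e^{n\sqrt\tau}$ at $2+\tau$.
- For an interval of length at most $4$ and $0<\delta\le1$, the scaled Chebyshev polynomial of degree $n$ is bounded by $1$ on the interval. It is at least $e^{cn\sqrt\delta}/2$ at distance $\delta$ or more to its right.
- For $0<\varepsilon\le1/2$, some polynomial $p$ of degree $O(\sqrt\kappa\log(1/\varepsilon))$ satisfies $|1-tp(t)|\le\varepsilon$ on $[1/\kappa,1]$.
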